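# Exact worst-case error of the continuous finite-time-convergent differentiator under bounded noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** The continuous finite-time-convergent differentiator is studied for signals whose second derivative is bounded by $L>0$ and whose measurement noise is bounded by $N$. For every exponent $0<\alpha<1$ and all positive gains, the smallest ultimate bounds on the tracking error and on the derivative error are determined exactly, by a one-parameter test on a scalar differential equation. Under an explicit gain condition, a closed-form bound on the derivative error is given, which is tight up to a factor depending only on $\alpha$. With $\alpha=1/2$ and gains tuned to known $L,N>0$, the worst-case derivative error is at most $2.371\sqrt{LN}$. The linear and the sliding mode differentiators of the same structure cannot reach this value with any gains.

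## 1. Introduction

Estimating a velocity from a noisy position is a basic task in control. A widely used family of differentiators is

$$\dot x_1=x_2-k_1\lceil x_1-v\rfloor^{\beta},\qquad \dot x_2=-k_2\lceil x_1-v\rfloor^{\alpha},\qquad \beta=\frac{1+\alpha}{2},\tag{1}$$

where $\lceil w\rfloor^\gamma=|w|^\gamma\operatorname{sgn}w$ and $k_1,k_2>0$. The input is $v=v_0+\delta$, with $|\ddot v_0|\le L$ and $|\delta|\le N$.

For $\alpha=1$, (1) is the linear high-gain differentiator. Its worst-case error is given by integrals of impulse responses; see [2].

For $\alpha=0$, it is Levant's sliding mode differentiator [3], whose exact stability criterion is given in [4, 5]. In [6], Seeber bounded its error under noise to within a factor of two, for a restricted set of gains. In [7], Fomichev and Vysotskii reported sharp error estimates for this case.

In [1], Wang and Lin analysed the continuous case $0<\alpha<1$ by a Lyapunov function, without noise (Theorem 2) and with noise (Theorem 3). Later work established input-to-state stability of such differentiators at any order [8] and upper estimates of their homogeneous $\mathcal L_2$-gain [9]. To our knowledge, the worst-case error under noise has not been determined for any $0<\alpha<1$. Nor has an intermediate exponent been proved to outperform both ends of the family in this sense.

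In [10], Seeber and Haimovich proved that the worst-case error is at least $2\sqrt{LN}$ for every causal differentiator, and at least $2\sqrt{2LN}$ for every causal exact one. The differentiators that attain these limits in [10] store a window of past measurements, whereas (1) has two states. Higher orders are treated in [11].

In this paper, the estimates of [1] are replaced by the exact ultimate errors, for all $0<\alpha<1$, all positive gains and all noise levels (Theorem 2). Enclosing a planar system by its extremal trajectories is a classical method [3–5, 12, 13], and without noise these trajectories are the usual bang-bang ones. The difficulty lies in the noise, which enters both equations nonlinearly. Its worst value need not be $\pm N$, and fast switching between two values can raise the derivative error while the tracking error hardly moves. We show that one additional inequality accounts exactly for the latter effect. Closed-form bounds (Theorem 3) and a tuning that outperforms $\alpha=0$ and $\alpha=1$ (Theorem 4) are then obtained.

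Section 2 contains the preliminaries. Section 3 treats the sliding mode differentiator, and Section 4 proves the main theorem. Section 5 gives the closed-form robustness bounds, Section 6 compares the differentiators, and Section 7 concludes.

## 2. Preliminaries

Let $\varphi(w)=k_1\lceil w\rfloor^\beta$ and $\psi(w)=k_2\lceil w\rfloor^\alpha$. For $\alpha=0$, solutions are understood in the sense of Filippov, so $\psi(0)$ may take any value in $[-k_2,k_2]$. With $e_1=x_1-v_0$, $e_2=x_2-\dot v_0$, $w=e_1-\delta$ and $d=-\ddot v_0$, the error system is

$$\Sigma(L,N):\quad \dot e_1=e_2-\varphi(w),\quad \dot e_2=d-\psi(w),\quad |w-e_1|\le N,\quad |d|\le L.\tag{2}$$

Every absolutely continuous solution of (2) with measurable $w,d$ comes from some signal and noise. The system is symmetric under $e\mapsto-e$. Its right side grows at most linearly, so solutions have bounded speed on bounded time intervals.

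**Definition 1:** The worst-case error $E_i=E_i(L,N)$, $i=1,2$, is the supremum of $\limsup_{t\to\infty}|e_i(t)|$ over all solutions of (2). A set is *invariant* if no solution starting in it leaves it.

The $E_i$ are nondecreasing in $L$ and $N$. Let $\Delta_\lambda e=(\lambda e_1,\lambda^\beta e_2)$. If $e(t)$ solves $\Sigma(L,N)$, then $\Delta_\lambda e(\lambda^{\beta-1}t)$ solves $\Sigma(\lambda^\alpha L,\lambda N)$. Hence

$$E_1(\lambda^\alpha L,\lambda N)=\lambda E_1(L,N),\qquad E_2(\lambda^\alpha L,\lambda N)=\lambda^\beta E_2(L,N).\tag{3}$$

**Lemma 1:** Let $\Omega$ be a compact neighborhood of the origin, invariant for $\Sigma(L',N')$ with $L'>L$ and $N'>N$. Then every solution of $\Sigma(L,N)$ enters $\Omega$ and stays there. The entry time is bounded on bounded sets of initial errors.

**Proof:** For $\lambda\ge1$, the set $\Delta_\lambda\Omega$ is also invariant for $\Sigma(L',N')$. There is $r>0$ such that each vector of norm at most $r$ equals $(\xi(1),\dot\xi(1))$ for a cubic $\xi$ with $\xi(0)=\dot\xi(0)=0$, $|\xi|\le N'-N$ and $|\ddot\xi|\le L'-L$ on $[0,1]$.

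If $e$ solves $\Sigma(L,N)$, then $e+(\xi,\dot\xi)$ solves $\Sigma(L',N')$ with the same $w$. So $e(0)\in\Delta_\lambda\Omega$ implies that $\Delta_\lambda\Omega$ contains the ball of radius $r$ about $e(1)$.

Any bounded set lies in $\Delta_\Lambda\Omega$ for some $\Lambda\ge1$. Choose $c>1$ such that $|\Delta_sy-y|\le r$ for $1\le s\le c$ and $y\in\bigcup_{1\le\lambda\le\Lambda}\Delta_\lambda\Omega$. For $1\le\lambda\le\Lambda$, the relation $e(0)\in\Delta_\lambda\Omega$ then gives $e(1)\in\Delta_{\max(1,\lambda/c)}\Omega$. Iteration completes the proof. ∎

**Lemma 2:** Let $P>N$ and $\psi(P-N)>L$. Let $Q$ be continuous on $[-P,P]$ and $C^1$ on $[-P,P)$, apart from finitely many corners, where $Q'$ means the left derivative. Suppose that $Q(P)=\varphi(P-N)$, that $Q$ is nonincreasing near $P$, that $Q(p)+Q(-p)>0$ for all $p$, and that

$$L-\psi(w)\le Q'(p)\,\big(Q(p)-\varphi(w)\big)\quad\text{for }-P\le p<P,\ |w-p|\le N.\tag{4}$$

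Then $\Omega=\{|e_1|\le P,\ -Q(-e_1)\le e_2\le Q(e_1)\}$ is invariant for $\Sigma(L,N)$. If also $\alpha,L,N>0$, then $E_1\le P$ and $E_2\le\max Q$.

**Proof:** It suffices to show that a solution at a boundary point keeps the active constraints for a short time. Up to symmetry, there are three cases.

(i) If $e_1=P$ and $e_2<Q(P)$, then $\dot e_1\le e_2-\varphi(e_1-N)<0$ nearby.

(ii) If $e_2=Q(e_1)$ and $e_1<P$, then $|e_1|\le P$ persists; at $e_1=-P$ this follows from the mirror image of (i). By (4), $g=e_2-Q(e_1)$ satisfies $\dot g\le-Q'(e_1)g$ almost everywhere. Corners cause no difficulty, since $\dot e_1=0$ almost everywhere on a level set of $e_1$. Gronwall's inequality gives $g\le0$.

(iii) Near $(P,Q(P))$ we have $\dot e_2<0$, so $e_2<Q(P)$ afterwards. Then $\dot e_1<0$ whenever $e_1>P$. Thus $e_1\le P$ and $e_2<Q(P)\le Q(e_1)$.

For the last claim, apply Lemma 1 to $\Delta_\lambda\Omega$, which is invariant for $\Sigma(\lambda^\alpha L,\lambda N)$, and let $\lambda\downarrow1$. ∎

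The next lemma describes the effect of switching noise.

**Lemma 3:** Let $|w_\pm-p|\le N$ and $\varphi(w_-)<q_0\le q_1<\varphi(w_+)$. Let $\ell$ be the affine function with $\ell(\varphi(w_\pm))=\psi(w_\pm)$, and suppose $\ell(q_1)<L$. Then, for every $N'>N$, some solution of $\Sigma(L,N')$ leads from $(p,q_0)$ to a point $(p,q)$ with $q>q_1$.

**Proof:** Write $\varphi_\pm=\varphi(w_\pm)$ and $\psi_\pm=\psi(w_\pm)$. Take $d=L$ and a small $\varepsilon\le N'-N$. Starting at $(p,q)$, apply $w=w_+$ until $e_1=p-\varepsilon$, and then $w=w_-$ until $e_1=p$. The increment of $e_2$ is

$$\varepsilon\left[\frac{L-\psi_+}{\varphi_+-q}+\frac{L-\psi_-}{q-\varphi_-}\right]+O(\varepsilon^2)=\varepsilon\,\frac{(L-\ell(q))(\varphi_+-\varphi_-)}{(\varphi_+-q)(q-\varphi_-)}+O(\varepsilon^2),$$

uniformly for $q\in[q_0,q_1]$. Since $\ell$ is nondecreasing, this has a positive lower bound for small fixed $\varepsilon$. So finitely many cycles suffice. ∎

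## 3. Worst-case error of sliding mode differentiator

The case $\alpha=0$ shows both error mechanisms in closed form, and it is needed in Section 6. In view of [6, 7], no priority is claimed for it.

Let $k_2>L$, $K=k_2+L$ and $\zeta_\pm=k_1/\sqrt{8(k_2\pm L)}$. Put $\tau(\zeta)=\arccos\zeta/\sqrt{1-\zeta^2}$ for $|\zeta|<1$, $\tau(1)=1$, and $\tau(\zeta)=\operatorname{arcosh}\zeta/\sqrt{\zeta^2-1}$ for $\zeta>1$. Define

$$b=2\zeta_-\exp(-\zeta_-\tau(\zeta_-)),\qquad \rho=\begin{cases}\dfrac{b}{2\zeta_+}\exp(-\zeta_+\tau(-\zeta_+)),&\zeta_+<1,\\[2mm] 0,&\zeta_+\ge1.\end{cases}$$

Here $\rho$ is the contraction factor of the noise-free majorant trajectory used in [4, 5].

**Theorem 1:** Let $\alpha=0$, $k_2>L>0$ and $N>0$. If $\rho\ge1$, then $E_2=\infty$. If $\rho<1$, then

$$E_2=\sqrt N\,\max\left\{2\sqrt{\frac{K}{1-\rho^2}},\ \frac{k_1K}{\sqrt2\,k_2}\right\},\qquad E_1=N+\left(\frac{bE_2}{k_1}\right)^2.\tag{5}$$

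**Proof:** Take $d=L$ and a constant noise, and let $u=k_1\sqrt{|w|}$. After a change of time, (2) becomes

$$u'=2\zeta_-(e_2-u),\ \ e_2'=-\frac{u}{2\zeta_-}\quad(w>0),\qquad u'=-2\zeta_+(e_2+u),\ \ e_2'=\frac{u}{2\zeta_+}\quad(w<0).$$

In both cases $u''+2\zeta u'+u=0$, with the corresponding $\zeta$. For $M>0$ and $P=N+(bM/k_1)^2$, solving this equation gives two arcs.

- The *descent*, with $w=e_1-N$, goes from $(N,M)$ to $(P,bM)$, where $u'=0$.
- The *ascent*, with $w=e_1+N$, goes from $(-P,-bM)$ to $(-N,\rho M)$.

Both take finite original time, since $\dot e_2$ is a nonzero constant on each.

*Lower bound.* After the ascent, take $w=0$, $\psi(0)=-k_2$ and $d=L$. This leads to $(N,\sqrt{\rho^2M^2+4KN})$. Alternating these motions with their mirror images iterates the map $M^2\mapsto\rho^2M^2+4KN$. This gives the first term of the maximum, and divergence if $\rho\ge1$.

At each arrival at $e_1=N$, and symmetrically at $-N$, we may also apply Lemma 3 with $w_-=0$, $\psi(w_-)=-k_2$ and $w_+=2N$. Here $\ell(q)<L$ exactly when $q<k_1K\sqrt N/(\sqrt2k_2)$, and this number is below $\varphi(2N)$. Letting $N'\downarrow N$ and using (3) gives the second term. The subsequent descents give the lower bound for $E_1$.

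*Upper bound.* Let $M$ exceed the claimed value of $E_2$. Define $Q$ as the descent on $[N,P]$, and by $Q^2=M^2-2K(N-p)$ on $[-N,N]$. Continue it to the left by $Q'=K/(Q-\varphi(p+N))$.

The ascent solves this last equation, and $Q(-N)>\rho M$. The gap between the two solutions increases to the left. So $Q$ exists on $[-P,-N]$ with $Q>\varphi(p+N)$, and $Q(p)+Q(-p)>0$ follows.

For $|p|>N$, and for $|p|\le N$ with $w\le0$, inequality (4) follows from the monotonicity of $\varphi$. For $|p|\le N$ and $w>0$, it follows from

$$K^2k_1^2(p+N)\le4k_2^2\big(M^2-2K(N-p)\big).$$

This inequality is affine in $p$ and holds at $p=\pm N$. Hence Lemma 2 gives an invariant set. By continuity of (5), the same $M$ works for slightly larger $L$ and $N$, and Lemma 1 completes the proof. ∎

## 4. Worst-case error of continuous differentiator

In this section and the next, $0<\alpha<1$, $L>0$, and

$$a=(L/k_2)^{1/\alpha},\qquad\text{so that }\psi(a)=L.$$

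The point $(a+N,\varphi(a))$ is a constant solution of (2), with $w=a$ and $d=L$. Therefore

$$E_1\ge a+N,\qquad E_2\ge\varphi(a).\tag{6}$$

### 4.1 Extremal curves

For $M>\varphi(a)$ we construct a curve $Q_M$ with highest point $Q_M(a+N)=M$. Its right branch solves

$$Q'=\frac{L-\psi(p-N)}{Q-\varphi(p-N)},\qquad p\ge a+N,\tag{7}$$

up to the point $p=P(M)$ at which $Q=\varphi(p-N)$.

This branch is an orbit of (2) with $w=e_1-N$ and $d=L$, in a region where the field is smooth. Along it $e_1$ increases and $e_2$ decreases, and it meets $e_2=\varphi(w)$ transversally in finite time. Hence $P$ is continuous and strictly increasing, and $a+N<P(M)<N+\varphi^{-1}(M)$. We extend it continuously by $P(\varphi(a))=a+N$.

The left branch solves $Q'=S(p,Q)$ in the domain

$$D=\{(p,q):\ p\le a+N,\ q>\varphi(\min(p+N,a))\},$$

where

$$S(p,q)=\max_{p-N\le w\le\min(p+N,\,a)}\ \frac{L-\psi(w)}{q-\varphi(w)}.\tag{8}$$

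The function $S$ is continuous and nonnegative on $D$. In $q$ it is locally Lipschitz and nonincreasing.

**Definition 2:** A number $M>\varphi(a)$ is *admissible* if

- (A1) the left branch exists in $D$ on the whole interval $[-P(M),a+N]$;
- (A2) $Q_M'(p)\big(\varphi(p+N)-Q_M(p)\big)<\psi(p+N)-L$ for $a-N<p\le a+N$.

These conditions correspond to the two terms of the maximum in (5).

### 4.2 Main theorem

**Theorem 2:** Let $0<\alpha<1$, $k_1,k_2,L>0$ and $N\ge0$. The infimum $M^*$ of the admissible numbers is finite, every $M>M^*$ is admissible, and

$$E_1=P(M^*),\qquad E_2=M^*.\tag{9}$$

Moreover, for each $\varepsilon>0$ and each bounded set of initial errors, there is a finite time after which $|e_i|\le E_i+\varepsilon$, $i=1,2$, for all signals and noises with the bounds $L$ and $N$.

Thus the exact errors can be found by bisection on $M$. Each trial integrates one scalar curve and gives either an upper or a lower bound.

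**Proof:**

*Step 1: if $M$ is admissible, then $E_1\le P(M)$ and $E_2\le M$.*

First let $N>0$. We check Lemma 2 for $Q=Q_M$.

For $p>a+N$ we have $Q'\le0$ and $w\ge p-N$. So (4) follows from (7) and the monotonicity of $\varphi$ and $\psi$.

For $p\le a+N$ and $w\le a$, (4) follows from (8).

For $p\le a+N$ and $a<w\le p+N$, consider

$$\psi(w)-L-Q'(p)\big(\varphi(w)-Q(p)\big).$$

This is a concave function of $\varphi(w)$, because $\alpha<\beta$. It is nonnegative at $w=a$, and positive at $w=p+N$ by (A2). So (4) holds here too.

It remains to check $Q(p)+Q(-p)>0$. For $|p|\le a+N$ this follows from (A1) and $\min(p+N,a)+\min(N-p,a)\ge0$. For $p>a+N$ it follows from $Q(p)\ge\varphi(p-N)$ and $Q(-p)>\varphi(N-p)$. Lemma 2 gives the claim.

Now let $N=0$. In the variable $p-N$, equation (7) does not depend on $N$, and (8) depends continuously on $N$. So (A1) persists for small $N>0$. Condition (A2) holds as well, because then $\varphi(p+N)<Q_M(p)$ for $|p-a|\le N$. The claim follows from monotonicity of $E_i$ in $N$, on letting $N\downarrow0$.

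*Step 2: if $M>\varphi(a)$ is not admissible, then $E_1\ge P(M)$ and $E_2\ge M$.*

Fix $\lambda>1$, and let $L'=\lambda^\alpha L$ and $N'=\lambda N$. We steer $\Sigma(L',N')$ from an arbitrary state with $e_1<-P(M)$.

(a) *For every $p_1\in[-P(M),a+N]$, some point $(p_1,q)\in D$ can be reached.*

Let $\bar w=\min(p_1+N,a)$. Apply $d=L'$ and the constant noise $\delta=p_1-\bar w\in[-N,N]$. Initially $w<\bar w$, and $\dot e_2\ge c:=L'-L>0$ as long as $w\le\bar w$. So $w$ reaches $\bar w$ at a first time $t_1$, with $e_1(t_1)=p_1$ and $e_2(t_1)\ge\varphi(\bar w)$.

Suppose that $e_2(t_1)=\varphi(\bar w)$. The function $y(s)=\bar w-w(t_1-s)$ vanishes at $0$, is positive for small $s>0$, and satisfies

$$y'\le-cs+2k_1y^\beta.$$

Dropping the first term and integrating gives $y^\beta=O(s^{\beta/(1-\beta)})$. This is $o(s)$, since $\beta>1/2$. Then $y'<0$ for small $s>0$, a contradiction. Thus $e_2(t_1)>\varphi(\bar w)$.

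(b) *A point of $D$ strictly above the left branch can be reached.*

Suppose (A1) fails. The left branch is monotone, so it tends to the lower boundary of $D$ at some $p_1\ge-P(M)$. The point given by (a) lies strictly above this end point.

Suppose (A1) holds and (A2) fails at $p_1$. Then $N>0$. Let $q_1=Q_M(p_1)$ and $w_+=p_1+N>a$, and let $w_-$ be a maximizer in $S(p_1,q_1)$. The failure of (A2) implies $\varphi(w_+)>q_1$.

The line of slope $S(p_1,q_1)$ through $(q_1,L)$ passes through $(\varphi(w_-),\psi(w_-))$. By the failure of (A2), it passes on or above $(\varphi(w_+),\psi(w_+))$. Hence the function $\ell$ of Lemma 3 satisfies $\ell(q_1)\le L<L'$.

By (a), we reach $(p_1,q_0)$ with $q_0>\varphi(a)\ge\varphi(w_-)$. If $q_0\le q_1$, Lemma 3 with the bound $L'$ raises the state above $q_1$.

(c) *Repetition.*

From the point reached in (b), follow the solution of $Q'=S(p,Q)$ to the right. By uniqueness it stays above $Q_M$, and it arrives at $(a+N,M')$ with $M'>M$. This curve is an orbit of (2): take $d=L$ and let $w$ be the smallest maximizer in (8), which is measurable in $p$. The speed $Q-\varphi(w)$ has a positive lower bound along the curve, so the time needed is finite.

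Next follow (7) to $e_1=P(M')>P(M)$. This is the mirror image of the starting situation, so the construction can be repeated forever. The repetitions cannot accumulate in finite time, since each moves $e_1$ by more than $2P(M)$. Therefore $E_1(L',N')\ge P(M)$ and $E_2(L',N')\ge M$. Use (3) and let $\lambda\downarrow1$.

*Step 3: $E_2$ is finite.*

The system $\Sigma(0,0)$ is asymptotically stable, by the invariance principle applied to $k_2|e_1|^{1+\alpha}/(1+\alpha)+e_2^2/2$; see also [1, Theorem 1]. By Rosier's theorem [14], an asymptotically stable continuous homogeneous system has a $C^1$, positive definite, homogeneous Lyapunov function $V$ with negative definite derivative.

The set $\{V=1\}$ is compact, so $\{V\le1\}$ is invariant for $\Sigma(L_0,N_0)$ with some $L_0,N_0>0$. A large dilation of it satisfies the assumptions of Lemma 1. Hence $E_2<\infty$.

*Step 4: conclusion.*

By (6) and Steps 2 and 3, every $M>E_2$ is admissible. By Step 1, no $M<E_2$ is admissible. So $M^*=E_2$.

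Step 1 and the continuity of $P$ give $E_1\le P(M^*)$. The reverse inequality follows from Step 2 if $M^*>\varphi(a)$, and from (6) otherwise. The upper bounds in Step 1 come from Lemma 1, which also gives the uniform finite time. ∎

## 5. Closed-form robustness bounds

**Theorem 3:** Let $0<\alpha<1$, $L>0$ and $N\ge0$. For all positive gains,

$$E_2\ge k_1\max\left\{a^\beta,\ \frac{3^\beta-3^\alpha}{1+3^\alpha}\Big(\frac N2\Big)^\beta\right\}.\tag{10}$$

If $(1+\alpha)k_1\ge4\sqrt{k_2}$, then

$$E_1\le a+3N,\qquad E_2\le k_1(a+2N)^\beta.\tag{11}$$

By (6) and (10), the bounds (11) are equalities at $N=0$. For every $N$ they are tight up to factors depending only on $\alpha$.

**Proof:** The first term in (10) is (6). For the second, let $N>0$ and let $M$ be admissible. Average (4) at $p=N/2$ over $w=-N/2$ and $w=3N/2$, with weights in the ratio $3^\alpha:1$. The terms in $\psi$ cancel, which leaves

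$$0<L\le Q_M'(N/2)\left(Q_M(N/2)-k_1\frac{3^\beta-3^\alpha}{1+3^\alpha}\Big(\frac N2\Big)^\beta\right).$$

Since $Q_M'(N/2)\ge0$ and $Q_M\le M$, Theorem 2 gives (10).

For (11), monotonicity allows us to assume $N>0$. Let $W=a+2N$, $P=W+N$, $z=(p+N)/W$, and

$$Q(p)=\varphi(W)\min\Big\{1,\ 1-\frac\beta2(1-z)\Big\}>0.$$

Only (4) needs checking in Lemma 2. For $z>1$ we have $w>a$ and $Q'=0$, so it holds.

For $-1\le z\le1$, write $w=Wy$ with $y\le z$. Then

$$\beta(1-z)\le1-\lceil y\rfloor^\beta.$$

For $y\ge0$ this follows from $y^\beta\le1+\beta(y-1)$. For $y<0$ it follows from $z\ge\max(y,-1)\ge\lceil y\rfloor^\beta$. Using $\beta^2k_1^2\ge4k_2$, we get

$$Q'\big(Q-\varphi(w)\big)\ge\frac{\beta k_1^2W^\alpha}{4}\big(1-\lceil y\rfloor^\beta\big)\ge k_2W^\alpha\,\frac{1-\lceil y\rfloor^\beta}{\beta}.$$

The last fraction is at least $1-\lceil y\rfloor^\alpha$. This is clear for $0\le y\le1$. For $y<0$ it follows from $|y|^\alpha\le1-\alpha/\beta+(\alpha/\beta)|y|^\beta$ and $2-\alpha/\beta=1/\beta$. Since $k_2W^\alpha\ge L$, (4) holds. ∎

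**Remark 1.** The bound in [1, Theorem 2] is $(lL/\lambda_{\min})^{(1+\alpha)/(2\alpha)}$. There $l>k_1$, and $\lambda_{\min}$ is the least eigenvalue of a symmetric matrix with a diagonal entry $k_1(1+\alpha)/2$. That bound therefore exceeds $(2L/(1+\alpha))^{(1+\alpha)/(2\alpha)}$ for all gains. In contrast, (11) with $N=0$ tends to zero as $k_2\to\infty$ with $k_1^2/k_2$ fixed. The bound in [1, Theorem 3] vanishes with the noise, so by (6) it cannot hold as stated for $L>0$.

## 6. Comparison with linear and sliding mode differentiators

**Theorem 4:** Let $L,N>0$.

(i) For $\alpha=1/2$, $k_2=5L/\sqrt{8N}$ and $k_1=\frac43\sqrt{2k_2}$, we have $E_2\le2.371\sqrt{LN}$.

(ii) For $\alpha=1$ and all positive gains, $E_2>2.38\sqrt{LN}$.

(iii) For $\alpha=0$ and all positive gains, $E_2\ge2\sqrt{2LN}>2.82\sqrt{LN}$.

**Proof of (i):** Measure $e_1$, $e_2$ and time in the units $a$, $\sqrt{La}$ and $\sqrt{a/L}$. Then

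$$a=L=k_2=1,\qquad N=\frac{25}{8},\qquad k_1=\kappa:=\frac{4\sqrt2}{3}=\frac{16}{15}\sqrt N.$$

By Theorem 2, it suffices to show that $M=2.222\kappa$ is admissible.

*Auxiliary inequalities.* We use

$$x^{1/3}\le(2+x)/3,\qquad x\ge0.\tag{12}$$

For $y>0$, let $r=r(y)>0$ solve $r^3+3r=2y$. Since $2(y+t^3)-3r(1+t^2)=(t-r)^2(2t+r)$, the substitution $w=-t^4$ gives

$$\frac{1-\psi(w)}{\kappa y-\varphi(w)}\le\frac{2}{3\kappa r(y)},\qquad w\le0.\tag{13}$$

If $y>1$, the left side decreases in $w$ on $[-r^4,1]$, so (13) extends to $w\le1$. Put $r_0=r(1)\in(0.596,0.5961)$.

*Right branch.* With $Q=\kappa y$ and $u=\lceil p-N\rfloor^{3/4}$, the equation in (7) becomes

$$\frac{dy}{du}=\frac38\,\frac{|u|^{1/3}-u}{y-u}.\tag{14}$$

For $u\ge1$, (12) bounds the right side by $-(u-1)/(4(y-u))$. The solution of this comparison equation with $y(1)=2.222$ is

$$u=1+4.888\,s\exp(-2s),\qquad y=u+\frac14\frac{du}{ds}.$$

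It meets $y=u$ at $s=1/2$. Hence $(P(M)-N)^{3/4}\le1+2.444\exp(-1)<1.9$.

*Condition (A1).* We construct $Y=\kappa y$ on $[-P(M),1+N]$ with $Y(1+N)<M$. Its graph lies in $D$ and $Y'\ge S(p,Y)$, except at finitely many points where $Y$ is continuous or jumps upward. Since $S$ is nonincreasing in $q$, the difference $Q_M-Y$ is nonincreasing wherever it is positive. It therefore stays at least $M-Y(1+N)$ as $p$ decreases, which proves (A1).

Let $z=p+N$. There are four pieces.

*Piece 1: $z\le0$.* Put $x=|z|^{3/4}$ and

$$x=\tfrac12\big(\exp(s)(\sin s+\cos s)-1\big),\qquad y=\tfrac12\big(1-\exp(s)\sin s\big),\qquad 0\le s<\pi/2.$$

This covers $0\le x\le1.9$, because $(\exp(\pi/2)-1)/2>1.905$. Here $-x<y\le1/2$ and $-dy/dx=(1+2x)/(4(y+x))$. For $w\le z<0$, put $\xi=|w|^{3/4}\ge x$. By (12) and $y\le1/2$,

$$\frac{1+\xi^{2/3}}{\kappa(y+\xi)}\le\frac{2(1+2\xi)}{3\kappa x^{1/3}(y+\xi)}\le\frac{2(1+2x)}{3\kappa x^{1/3}(y+x)}=Y'.$$

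*Piece 2: $0<z\le1$.* Put $t=z^{1/4}$ and $y=(1+t^3)/2$, so that $Y'=4/(3\kappa t)$. We need $1-\psi(w)\le Y'(Y-\varphi(w))$ for $w\le z$.

The inequality of arithmetic and geometric means gives $3t/2\le1+7t^3/8$, that is, $r(y)\ge t/2$. So (13) covers $w\le0$. At $w=z$ the requirement is $t-t^3\le\frac23(1-t^3)$, which is (12). Concavity of $\psi$ as a function of $\varphi$ covers $0<w<z$.

*Piece 3: $1<z\le z_1:=9-2(1+r_0^2)^2$.* Put

$$y=\tfrac12(r^3+3r),\qquad z=1+2\big[(1+r^2)^2-(1+r_0^2)^2\big],\qquad r_0<r\le1.\tag{15}$$

Then $Y'=2/(3\kappa r)\ge S$ by (13). This piece ends at $y=2$.

*Piece 4: $z_1<z\le29/4$.* Since $z_1>5.326$, we have $u=\lceil p-N\rfloor^{3/4}>-0.943$. For $y\ge2$ we have $r(y)\ge1$, so the maximum in (8) is attained at $w=p-N$. Thus $Q'=S$ is again (14).

Define $y$ by (14), with $y$ in the denominator replaced by $2$ for $u<0$ and by $2.168$ for $u>0$. At $u=0$ let $y$ jump to $2.168$. The increments on the two parts are bounded by the elementary integrals

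$$\frac38\int_0^{0.943}\frac{x^{1/3}+x}{2+x}\,dx=0.1674\ldots,\qquad \frac38\int_0^1\frac{u^{1/3}-u}{2.168-u}\,du=0.0534\ldots$$

So the jump is upward, $Y'\ge S$, and the final value of $y$ is below $2.222$.

*Condition (A2).* First, $z\le(r(Y/\kappa)/r_0)^4$ on pieces 3 and 4. On piece 3, with $\sigma=r^2+r_0^2\ge2r_0^2$, formula (15) reduces this to $\sigma(r_0^{-4}-2)\ge4$. That holds because $2r_0^{-2}-4r_0^2>4.2$. On piece 4 it holds because $r\ge1$ and $z\le7.25<r_0^{-4}$.

Let $t=z^{1/4}>1$ and $R=r(Q_M/\kappa)$. Since $Q_M>Y$, we have $t/R<1/r_0$. The number $1/r_0$ is the only positive root of $2X^3-3X^2-1$, so $2t^3-3Rt^2-R^3<0$.

If $\varphi(z)\le Q_M$, (A2) is immediate. Otherwise (13) gives

$$Q_M'\big(\varphi(z)-Q_M\big)\le\frac{2t^3-R^3}{3R}-1<t^2-1=\psi(z)-1.$$

This proves (i).

**Proof of (ii):** The error system is linear and stable. Hence $E_2=N\|g_1\|_1+L\|g_2\|_1$, where $g_1$ and $g_2$ are the impulse responses of

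$$\frac{k_2s}{s^2+k_1s+k_2}\qquad\text{and}\qquad\frac{s+k_1}{s^2+k_1s+k_2}.$$

So $E_2\ge4\sqrt{GLN}$ with $G=\|g_1\|_1\|g_2\|_1/4$. It suffices to show $G>0.35405$. Let $\omega=\sqrt{k_2}$.

If $k_1=2\omega\cosh\theta$ with $\theta\ge0$, then $g_2\ge0$ and $g_1$ changes sign once. This gives $G=\cosh\theta\,\exp(-\theta\coth\theta)$, which increases from the value $\exp(-1)>0.367$ at $\theta=0$.

If $k_1=2\omega\cos\theta$ with $0<\theta<\pi/2$, put $h=\exp(-\pi\cot\theta)$. Summing the variations of the step responses gives

$$\|g_1\|_1=\frac{2\omega\exp(-\theta\cot\theta)}{1-h},\qquad \|g_2\|_1=\frac2\omega\left(\cos\theta+\frac{\exp(-(\pi-\theta)\cot\theta)}{1-h}\right).$$

Therefore

$$G=\frac{f}{1-h}+\frac{h}{(1-h)^2},\qquad f=\cos\theta\,\exp(-\theta\cot\theta).$$

Here $h$ increases, and $f$ decreases because $(\log f)'=(\theta-\tan\theta)/\sin^2\theta<0$. So on any interval, $G$ is bounded below by taking $h$ at the left end and $f$ at the right end. Consecutive intervals starting at $0$ give:

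| Right end | 0.46 | 0.49 | 0.51 | 0.53 | 0.545 | 0.56 | 0.58 | 0.60 |
|---|---|---|---|---|---|---|---|---|
| $G>$ | 0.35408 | 0.3544 | 0.3544 | 0.3541 | 0.3543 | 0.3544 | 0.3541 | 0.3546 |

| Right end | 0.63 | 0.67 | 0.73 | 0.83 | 1 | 1.3 | $\pi/2$ |
|---|---|---|---|---|---|---|---|
| $G>$ | 0.3543 | 0.3548 | 0.355 | 0.357 | 0.364 | 0.39 | 1.2 |

This proves (ii).

**Proof of (iii):** For $k_2>L$ the claim follows from Theorem 1. The case $k_2=L$ follows by monotonicity in $L$. For $k_2<L$, the input $d=L$ makes $e_2$ unbounded. ∎

**Remark 2.** The tuning in (i) uses the noise bound $N$, which an exact differentiator does not need. In return, its error is more than 16% below the limit $2\sqrt{2LN}$ for causal exact differentiators [10, Proposition 3.3]. The margin proved over the best linear tuning is small, but it shows that neither end of the family (1) is optimal.

## 7. Conclusion

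The worst-case ultimate errors of the continuous differentiator under bounded noise have been determined for every $0<\alpha<1$ and all positive gains. In general they are given by a test on a scalar differential equation, and closed-form upper bounds hold when $(1+\alpha)k_1\ge4\sqrt{k_2}$. When $L$ and $N$ are known, the exponent $1/2$ gives a smaller worst-case derivative error than any linear or sliding mode tuning of (1). The best exponent and gains, and the extension to higher orders, are left for future work.
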